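# Signal Preserving Attention in Any Order: Classifying the Kernels of Deep Skipless Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal Preserving Attention (SPA) prevents rank collapse in skipless transformers by steering the token kernel along a prescribed family. Attention weights are non-negative, so not every family can be followed. He et al. (2023) found two that can, the uniform and the exponential, for tokens read from left to right. We observe that both also work when the tokens are read in any other order, and ask: *which other kernels have this property?* A schedule of kernels has it exactly when no partial correlation decreases with depth. From this we classify the translation-invariant schedules, and all profiles that can replace the exponential. The profiles come from killed tempered stable processes. They include rough Matérn kernels and some power laws, and the exponential is the only Lipschitz one. In two or more dimensions there is no admissible profile. On a three-dimensional grid, an admissible decaying kernel with cubic symmetry has no cosine similarity above Pólya's constant 0.3405…, and this is sharp. We also prove that non-causal exponential SPA is non-negative, which He et al. checked numerically.

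## 1 Introduction

Without skip connections, deep self-attention drives all token representations towards one direction (Dong et al., 2021), which can make gradients vanish (Noci et al., 2022). He et al. (2023) avoid this by choosing the kernel matrix of every layer in advance and solving for the attention matrices. Later work keeps attention near the identity by centring the softmax (Noci et al., 2023; He & Hofmann, 2024). That allows signed weights, and leaves open what non-negative attention can do.

Whether the solved-for matrices are non-negative depends on the kernels. He et al. prove non-negativity for uniform kernels (U-SPA) by a long induction, and for exponential kernels (E-SPA) by an unrelated closed form. Neither proof explains what distinguishes these two families, or suggests a third.

The two families share a stronger property. Keep each token's position, but reveal the tokens in an arbitrary order: the attention matrices change, yet remain non-negative. We call such schedules *order-free*. Models trained on random orders (Yang et al., 2019; Pannatier et al., 2024) would need this property in order to use SPA.

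We characterise order-free schedules in Section 3.1, classify the translation-invariant ones in Section 3.2, and find every substitute for the exponential in Section 3.3. Section 3.4 gives obstructions for images and video. The last of these rests on an extremal property of simple random walk that we have not found in the literature. All proofs are in Appendix A.

## 2 Problem setting

**Signal Preserving Attention.** We use the model of He et al. (2023, Section 3): an attention-only skipless transformer at initialisation, with orthogonal value and output weights and one attention matrix shared by all heads. A layer with attention matrix $A$ maps the kernel matrix $\Sigma$ to $A\Sigma A^\top$. They show that any non-negative lower triangular $A$ with positive diagonal can be realised by a logit bias and a rescaling of rows.

Let $\Sigma,\Sigma'$ be positive definite matrices indexed by a finite set of tokens. Given an order on the tokens, let $L,L'$ be the Cholesky factors in that order. The only lower triangular matrix with positive diagonal that maps $\Sigma$ to $\Sigma'$ is
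$$A=L'L^{-1}. \tag{1}$$
Inequalities between matrices or functions are entrywise throughout.

**Order-free schedules.** Write $\Sigma\rightsquigarrow\Sigma'$ if (1) is non-negative for every order. This relation is transitive and closed under positive definite limits. It passes to subsets of tokens, since a subset can be put first. A schedule is *order-free* if $I\rightsquigarrow\Sigma_1\rightsquigarrow\Sigma_2\rightsquigarrow\cdots$.

**Stationary kernels.** Positions lie in $\mathbb Z^d$, with $d=1,2,3$ for text, images and video. A *stationary kernel* is an even function $k$ on $\mathbb Z^d$ with $k(0)=1$ and a limit at infinity, such that $\Sigma_S=(k(x-y))_{x,y\in S}$ is positive definite for every finite $S$. Write $k\rightsquigarrow k'$ if $\Sigma_S\rightsquigarrow\Sigma'_S$ for every finite $S$. The input kernel is $\delta$, the indicator of $0$. U-SPA uses $\rho+(1-\rho)\delta$ with $\rho$ increasing in depth. E-SPA uses $e^{-\gamma|x|}$ on $\mathbb Z$ with $\gamma$ decreasing.

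**Partial correlations.** With $J=\Sigma^{-1}$, put $R_{ij}=-J_{ij}/\sqrt{J_{ii}J_{jj}}$ for $i\ne j$, and $R_{ii}=0$. For a Gaussian vector with covariance $\Sigma$, $R_{ij}$ is the correlation of coordinates $i$ and $j$ given the rest. A positive definite matrix with non-positive off-diagonal entries is called *Stieltjes*, so $R\ge0$ means that $J$ is Stieltjes.

Single kernels with $R\ge0$ are well understood. They are the totally positive Gaussians (Karlin & Rinott, 1983), equivalently those that are conditionally increasing in every order (Müller & Scarsini, 2001; Lodhia et al., 2023). Their Cholesky factors are non-negative (see Genest & Ouimet, 2022). Up to diagonal scaling they are Green functions of Markov processes (Eisenbaum & Kaspi, 2006; Dellacherie et al., 2014), and Theorem 2(a) below is a translation-invariant form of that fact. Our subject is the relation between two kernels, and the families it permits.

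## 3 Classifying order-free attention

### 3.1 What must grow with depth

In U-SPA and E-SPA every kernel entry grows with depth. In general, the partial correlations are what must grow.

**Theorem 1 (Criterion).** *If $\Sigma\rightsquigarrow\Sigma'$, then $R\le R'$. Conversely, if $0\le R\le R'$, then $\Sigma\rightsquigarrow\Sigma'$. Hence a schedule is order-free if and only if $0\le R_1\le R_2\le\cdots$.*

Sufficiency uses the classical monotonicity of Gaussian elimination on M-matrices (Fiedler & Pták, 1962; Meijerink & van der Vorst, 1977).

Requiring every order may look excessive. For well-conditioned kernels on a large grid, however, one random order is just as demanding.

**Proposition 1 (Random orders).** *Let $k,k'$ be stationary kernels such that the eigenvalues of all $\Sigma_S$ and $\Sigma'_S$ lie in a fixed interval $[c,C]\subset(0,\infty)$. Suppose $k\not\rightsquigarrow k'$. Then there is $\beta>0$ such that, for a uniformly random order on a sufficiently large cube of $T$ tokens, (1) is non-negative with probability at most $e^{-\beta T}$.*

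### 3.2 The two possible moves

A *walk* is an even function $p\ge0$ on $\mathbb Z^d$ with $p(0)=0$ and $|p|:=\sum_xp(x)\le1$, whose Green function $G_p=\sum_{n\ge0}p^{*n}$ is finite. It describes a random walk that is killed at each step with probability $1-|p|$. For $0\le\rho<1$ put
$$k_{\rho,p}(x)=\rho+(1-\rho)\frac{G_p(x)}{G_p(0)}.$$
The ratio $G_p(x)/G_p(0)$ is the probability that the walk started at $0$ ever visits $x$.

**Theorem 2 (Stationary schedules).**

*(a) A stationary kernel satisfies $\delta\rightsquigarrow k$ if and only if $k=k_{\rho,p}$ for some pair $(\rho,p)$. The pair is unique.*

*(b) $k_{\rho,p}\rightsquigarrow k_{\rho',p'}$ if and only if either $\rho=0$ and $p\le p'$, or $p=p'$ and $\rho\le\rho'$.*

So a stationary order-free schedule has at most two phases. First the jump probabilities increase. Then a constant is mixed in, after which the walk can never change again.

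E-SPA is the first phase with $p(\pm1)=1/(2\cosh\gamma)$ and no other jumps. U-SPA is the second phase with $p=0$. Theorem 2 therefore contains both non-negativity theorems of He et al. It also has consequences for two settings in their appendices.

**Corollary 1 (Repeated tokens).** *Start from $r+(1-r)\delta$ with $0<r<1$, their average input kernel for a fraction $r$ of repeated tokens. The only stationary kernels reachable under $\rightsquigarrow$ are the uniform kernels with $\rho\ge r$.*

**Corollary 2 (Non-causal attention).** *If $\delta\rightsquigarrow k\rightsquigarrow k'$, then $(\Sigma'_S)^{1/2}\Sigma_S^{-1/2}\ge0$ for every finite $S$.*

For E-SPA, Corollary 2 is the statement that He et al. (2023, Appendix A) verified empirically.

### 3.3 Replacing the exponential

E-SPA keeps one shape and stretches it with depth. To see which other shapes allow this, define a *profile* to be a continuous function $\phi$ on $\mathbb R^d$, vanishing at infinity, such that $k_\gamma(x)=\phi(\gamma x)$ is a stationary kernel for every $\gamma>0$. Call it *admissible* if $k_\gamma\rightsquigarrow k_{\gamma'}$ whenever $\gamma\ge\gamma'$.

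For $0<\alpha<2$, let $\nu_\alpha$ be the multiple of $|x|^{-1-\alpha}dx$ for which $\int(1-\cos\xi x)\,\nu_\alpha(dx)=|\xi|^\alpha$. Put $\nu_2=0$.

**Theorem 3 (Admissible profiles).** *For $d\ge2$ no profile is admissible. For $d=1$ the admissible profiles are exactly the functions*
$$\phi(t)\propto\int_{\mathbb R}\frac{\cos t\xi}{\psi(\xi)}\,d\xi,\qquad \psi(\xi)=|\xi|^\alpha+m+\int\cos(\xi x)F(|x|)\,\nu_\alpha(dx), \tag{2}$$
*normalised by $\phi(0)=1$. Here $1<\alpha\le2$, $m\ge0$, the function $F:(0,\infty)\to[0,1]$ is non-decreasing, and*
$$0<\kappa:=m+\int F(|x|)\,\nu_\alpha(dx)<\infty.$$

In probabilistic terms, $\phi$ is the normalised Green function of a symmetric $\alpha$-stable process that is killed at rate $m$, and is also killed with probability $F(|x|)$ at each jump of size $x$.

**Examples.** Taking $\alpha=2$ gives $e^{-\sqrt m|t|}$, which is E-SPA. Taking $\alpha<2$ and $F=0$ gives the Linnik kernels, with spectral density proportional to $1/(m+|\xi|^\alpha)$ and tails of order $|t|^{-1-\alpha}$ (Kotz et al., 1995). The Matérn kernels of smoothness at most $1/2$ are also admissible (Appendix A.5). Each of these gives a valid SPA scheme for ordinary left-to-right attention, at every sequence length.

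**Corollary 3 (Uniqueness of E-SPA).** *An admissible profile satisfies $1-\phi(t)\sim C|t|^{\alpha-1}$ as $t\to0$, for some $C>0$, and $\phi(t)=O(|t|^{-1-\alpha})$ as $|t|\to\infty$. In particular, the exponentials are the only Lipschitz admissible profiles.*

Thus a heavier tail than E-SPA's forces an infinitely steep cusp at the origin. Even then, the tail must decay faster than $|t|^{-2}$.

### 3.4 Images and video

In raster order on a box, $e^{-\gamma\|x\|_1}$ works in every dimension, because (1) is then a Kronecker product of E-SPA matrices. For $d\ge2$, Theorem 3 and Proposition 1 show that this family does not survive random ordering. Theorem 2 still supplies schedules, such as a nearest-neighbour walk with decreasing killing. But no order-free schedule can have a strong and purely local bias.

Let $P_d$ be the return probability of simple random walk on $\mathbb Z^d$, so that $P_3=0.3405\ldots$ (Watson, 1939).

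**Theorem 4 (Limits on locality).** *Let $k=k_{\rho,p}$ and $x\ne0$.*

*(a) If $d=2$, then*
$$1-k(x)\le(6+2\log_2\|x\|_1)\,\big(2-k(e_1)-k(e_2)\big).$$

*(b) If $d\ge3$ and $k$ is invariant under permutations and sign changes of the coordinates, then*
$$k(x)\le\rho+(1-\rho)P_d.$$
*Equality holds for simple random walk at $x=e_1$.*

For images, a neighbour cosine of $1-\varepsilon$ forces cosines of at least $1/2$ out to distance $2^{1/(8\varepsilon)-3}$. For video with cubic symmetry, a neighbour cosine of $0.9$ forces a cosine above $0.84$ between *all* pairs of tokens.

Part (b) says that among all random walks with cubic symmetry, of any range, simple random walk has the largest probability of hitting another site. It resembles the threshold for long-range order in the spherical model (Berlin & Kac, 1952) and in the infrared bound (Fröhlich et al., 1976). Those results concern a given interaction, whereas here the interaction $p$ is unknown and need not be reflection positive.

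## 4 Conclusion

U-SPA and E-SPA are the simplest instances of the only two moves available to stationary order-free attention. E-SPA is unique among Lipschitz profiles, has an explicit family of rough alternatives, and has no order-free analogue in higher dimensions.

Our results concern attention-only networks at initialisation, and we make no claim about training speed. The constructions apply to left-to-right attention. The impossibility results need arbitrary or random orders, and we have not classified the larger class of kernels available to one fixed order.

## References

- T. H. Berlin and M. Kac. The spherical model of a ferromagnet. *Phys. Rev.*, 1952.
- A. Beurling and J. Deny. Dirichlet spaces. *PNAS*, 1959.
- C. Dellacherie, S. Martínez and J. San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.
- Y. Dong, J.-B. Cordonnier and A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. *ICML*, 2021.
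- N. Eisenbaum and H. Kaspi. A characterization of the infinitely divisible squared Gaussian processes. *Ann. Probab.*, 2006.
- M. Fiedler and V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Math. J.*, 1962.
- J. Fröhlich, B. Simon and T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. *Comm. Math. Phys.*, 1976.
- C. Genest and F. Ouimet. A combinatorial proof of the Gaussian product inequality beyond the MTP₂ case. *Dependence Modeling*, 2022.
- B. He and T. Hofmann. Simplifying transformer blocks. *ICLR*, 2024.
- B. He, J. Martens, G. Zhang, A. Botev, A. Brock, S. L. Smith and Y. W. Teh. Deep transformers without shortcuts: modifying self-attention for faithful signal propagation. *ICLR*, 2023.
- S. Karlin and Y. Rinott. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra Appl.*, 1983.
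- H. Kesten. Full Banach mean values on countable groups. *Math. Scand.*, 1959.
- S. Kotz, I. V. Ostrovskii and A. Hayfavi. Analytic and asymptotic properties of Linnik's probability densities. *J. Math. Anal. Appl.*, 1995.
- A. Lodhia, J.-C. Hütter, C. Uhler and P. Zwiernik. Positivity in linear Gaussian structural equation models. arXiv:2305.19884, 2023.
- J. A. Meijerink and H. A. van der Vorst. An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix. *Math. Comp.*, 1977.
- A. Müller and M. Scarsini. Stochastic comparison of random vectors with a common copula. *Math. Oper. Res.*, 2001.
- L. Noci et al. Signal propagation in transformers: theoretical perspectives and the role of rank collapse. *NeurIPS*, 2022.
- L. Noci et al. The shaped transformer: attention models in the infinite depth-and-width limit. *NeurIPS*, 2023.
- A. Pannatier, E. Courdier and F. Fleuret. σ-GPTs: a new approach to autoregressive models. *ECML PKDD*, 2024.
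- K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
- G. N. Watson. Three triple integrals. *Quart. J. Math.*, 1939.
- Z. Yang et al. XLNet: generalized autoregressive pretraining for language understanding. *NeurIPS*, 2019.

## A Proofs of the theoretical results

### A.1 Preliminaries

We use the standard fact that a Stieltjes matrix has a non-negative inverse.

**Lemma 1.** *Let $J=\Sigma^{-1}$ and $J'=\Sigma'^{-1}$ be Stieltjes, with $cJ'\le J$ for some scalar $c>0$. Then $\Sigma\rightsquigarrow\Sigma'$ and $\Sigma'^{1/2}\Sigma^{-1/2}\ge0$.*

*Proof.* Rescale so that $c=1$ and both spectra lie in $(0,1)$. Fix an order on the $T$ tokens and put $M=L^{-1}$, so that $J=M^\top M$. Define $M'$ likewise.

We claim that $M'\le M$ and that both are non-positive off the diagonal. The last row is $M_{Tj}=J_{Tj}/\sqrt{J_{TT}}$. Hence $M'_{TT}\le M_{TT}$, and $M'_{Tj}\le M_{Tj}\le0$ for $j<T$. The other rows factor the Schur complement $(J_{ij}-M_{Ti}M_{Tj})_{i,j<T}$. The two complements are again Stieltjes and ordered in the same way, so the claim follows by induction. Forward substitution gives $M'^{-1}\ge0$, and so
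$$L'L^{-1}=I+M'^{-1}(M-M')\ge0.$$

For the square roots, put $N=I-J$ and $N'=I-J'$, so that $0\le N\le N'$. The power series of $(1-s)^{-1/2}$ and $1-(1-s)^{1/2}$ have non-negative coefficients. Thus $J'^{-1/2}\ge0$ and $J^{1/2}-J'^{1/2}\ge0$, and
$$J'^{-1/2}J^{1/2}=I+J'^{-1/2}(J^{1/2}-J'^{1/2})\ge0.\qquad\square$$

**Fourier representation.** Let $\mathbb E$ denote the average over $\theta\in[-\pi,\pi]^d$. Let $p\ge0$ be even, with $p(0)=0$ and $|p|\le1$, and put $\hat p(\theta)=\sum_yp(y)\cos(y\cdot\theta)$. Then $|\hat p|<1$ almost everywhere, and for $0<s<1$,
$$\sum_ns^np^{*n}(x)=\mathbb E\,\frac{\cos(x\cdot\theta)}{1-s\hat p},\qquad \frac1{1-s\hat p}\le\frac2{1-\hat p}.$$
By Fatou's lemma and dominated convergence, $G_p$ is finite exactly when $1/(1-\hat p)$ is integrable, and then
$$G_p(x)=\mathbb E\,\frac{\cos(x\cdot\theta)}{1-\hat p(\theta)}. \tag{3}$$
So $G_p$ vanishes at infinity and $k_{\rho,p}$ is a stationary kernel. This kernel determines its limit $\rho$ and the function $G_p(0)(1-\hat p)$, whose mean is $G_p(0)$. It therefore determines $p$.

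Finally, $\sqrt{1-\hat p}$ is subadditive, by Minkowski's inequality and the identity
$$1-\hat p(\theta)=1-|p|+\tfrac12\sum_yp(y)\,|1-e^{iy\cdot\theta}|^2.$$

### A.2 Proof of Theorem 1

Replacing $\Sigma,\Sigma'$ by $D\Sigma D,D'\Sigma'D'$, with $D,D'$ positive diagonal, replaces $A$ by $D'AD^{-1}$ and preserves partial correlations. So we may assume $J=I-R$ and $J'=I-R'$. Sufficiency is then Lemma 1.

For necessity, put tokens $i,j$ last. Write $r=R_{ij}$ and $s=\sqrt{1-r^2}$, and define $r',s'$ likewise. Since $J=M^\top M$, the bottom right $2\times2$ block of $M=L^{-1}$ is $\begin{pmatrix}s&0\\-r&1\end{pmatrix}$. Consequently
$$A_{T,T-1}=s\left(\frac{r'}{s'}-\frac rs\right),$$
which is non-negative exactly when $r'\ge r$. $\square$

### A.3 Proof of Proposition 1

We first need a stability bound that does not depend on the number of tokens. Move $\Sigma$ and $\Sigma'$ along line segments on which the spectra stay in $[c,C]$. The matrix $L^{-1}\dot L$ is the lower triangular part of $L^{-1}\dot\Sigma L^{-\top}$ with its diagonal halved, so $\|L^{-1}\dot L\|_F\le\|\dot\Sigma\|_F/c$. Since $\dot A=L'(L'^{-1}\dot L'-L^{-1}\dot L)L^{-1}$,
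$$\|\dot A\|_F\le C^{1/2}c^{-3/2}\big(\|\dot\Sigma\|_F+\|\dot\Sigma'\|_F\big). \tag{4}$$

Choose a finite set $S$ and an order on it for which (1) has an entry $-\eta<0$. Let $\Lambda\supset S$ be a cube. Suppose an order on a larger set lists $S$ in this bad order, and before the rest of $\Lambda$. The initial segment ending at the last token of $S$ is then $S\cup E$, with $E\cap\Lambda=\emptyset$, and
$$\|\Sigma_{S\cup E}-\Sigma_S\oplus\Sigma_E\|_F^2\le2\sum_{x\in S}\sum_{y\notin\Lambda}k(x-y)^2.$$
The same holds for $k'$. The spectral bound implies $k,k'\in\ell^2$, so these errors tend to $0$ as $\Lambda$ grows, uniformly in $E$.

For the direct sums, (1) is itself a direct sum, however $S$ and $E$ are interleaved, and so it has the entry $-\eta$. By (4) we can fix $\Lambda$ so large that the true entry is negative.

A large cube of $T$ tokens contains at least a constant multiple of $T$ disjoint translates of $\Lambda$. Their internal orders are independent, and each is bad with probability at least $1/|\Lambda|!$. $\square$

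### A.4 Proof of Theorem 2

**Sufficiency.** For finite $S$ and $x,y\in S$, let $Q_S(x,y)$ be the probability that the walk from $x$ next visits $S$ at $y$. This matrix is symmetric and non-negative, has row sums at most $1$, and increases with $p$. Splitting paths at their visits to $S$ gives
$$G_S:=(G_p(x-y))_{x,y\in S}=\sum_{n\ge0}Q_S^n.$$
Hence $G_S^{-1}=I-Q_S$. Put $u=(I-Q_S)\mathbf1\ge0$. For $s\ge0$,
$$(G_S+s\mathbf1\mathbf1^\top)^{-1}=I-Q_S-\frac{s}{1+s\,\mathbf1^\top u}\,uu^\top.$$
This matrix is Stieltjes and decreases with $s$. At $s=0$ it also decreases with $p$. For $s=\rho G_p(0)/(1-\rho)$ it is a positive multiple of the inverse kernel matrix of $k_{\rho,p}$. So Lemma 1 applies in both cases of (b). Since $\delta=k_{0,0}$, this also gives sufficiency in (a).

**Necessity in (a).** Suppose $\delta\rightsquigarrow k$. By Theorem 1 every $J_B=\Sigma_B^{-1}$ is Stieltjes, and so $k\ge0$. Let $X$ be a centred Gaussian field with covariance $k$, and let $\rho$ be the limit of $k$.

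If $\rho=1$, then $\|X_x-X_0\|_2\to0$ as $x\to\infty$. This gives $\|X_{e_1}-X_0\|_2=\|X_{x+e_1}-X_x\|_2\to0$, contradicting positive definiteness. Hence
$$\rho\le\bar k:=\sup_{x\ne0}k(x)<1.$$

For finite $B\ni0$, put $\sigma_B^2=1/J_B(0,0)$. Put $p_B(y)=-\sigma_B^2J_B(0,y)$ for $y\in B\setminus\{0\}$, and $p_B=0$ elsewhere. These are the regression coefficients of $X_0$ on $X_{B\setminus0}$, so
$$(k-p_B*k)(x)=\operatorname{Cov}(X_0,X_x\mid X_{B\setminus0}).$$
On $B$ this equals $\sigma_B^2\delta(x)$. Outside $B$ it has the sign of a partial correlation in $B\cup\{x\}$. Thus $k\ge p_B*k$ everywhere.

If $B\subset B^+$, then $J_B$ is a Schur complement of $J_{B^+}$, so it is at most the corresponding block of $J_{B^+}$. Therefore $\sigma_B^2$, and $p_B(y)$ for $y\in B$, are non-increasing as $B$ grows. They converge to limits $\sigma^2$ and $p(y)$ that do not depend on how $B$ exhausts $\mathbb Z^d$.

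Take $B$ to be a centred cube, so that $p_B$ is even. We bound its mass by the easy amenability argument of Kesten (1959). Iteration gives $k\ge p_B^{*2n}*k\ge p_B^{*2n}$. The support of $p_B^{*n}$ has at most $n^d|B|$ points, so by Cauchy–Schwarz
$$1\ge p_B^{*2n}(0)=\|p_B^{*n}\|_2^2\ge\frac{|p_B|^{2n}}{n^d|B|}.$$
Letting $n\to\infty$ gives $|p_B|\le1$, and hence $|p|\le1$.

Put $k_0=k-\rho$. Since $k_0$ vanishes at infinity, $p_B*k_0\to p*k_0$ pointwise. Along a subsequence on which $|p_B|$ converges, we obtain $k_0-p*k_0=\sigma^2\delta+\text{constant}$. The left side vanishes at infinity, so the constant is $0$. Evaluating at $0$ gives
$$\sigma^2\ge(1-\rho)-(\bar k-\rho)>0.$$
Iterating, we get
$$k_0=\sigma^2\sum_{n<N}p^{*n}+p^{*N}*k_0.$$
The last term tends to $0$, because $|p^{*N}|\le1$, $\sup p^{*N}\le\mathbb E|\hat p|^N\to0$, and $k_0$ vanishes at infinity. So $k_0=\sigma^2G_p$, which means $k=k_{\rho,p}$.

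**Necessity in (b).** For distinct $x,x+y\in B$, stationarity gives
$$R_B(x,x+y)=\sqrt{p_{B-x}(y)\,p_{B-x-y}(-y)}.$$
For fixed $y$, this tends to $p(y)$ as the distance from $x$ to the complement of $B$ tends to infinity. Theorem 1 gives $R_B\le R'_B$, so $p\le p'$.

Now suppose $\rho>0$. The matrix $\Sigma_B-\rho\mathbf1\mathbf1^\top$ is positive semidefinite. Testing it on $J_B\mathbf1$ gives $\mathbf1^\top J_B\mathbf1\le1/\rho$. Put $v_x=\sqrt{J_B(x,x)}\ge1$. Since $I-R'_B$ is positive definite,
$$\sum_{x,x'\in B}(R'_B-R_B)(x,x')\le v^\top(R'_B-R_B)v\le v^\top(I-R_B)v=\mathbf1^\top J_B\mathbf1\le\frac1\rho.$$
Every term on the left is non-negative. If $p'(y)>p(y)$ for some $y$, the sum tends to infinity along large cubes, a contradiction. So $p=p'$. Theorem 1 applied to two tokens gives $k\le k'$, and hence $\rho\le\rho'$. $\square$

**The corollaries.** In both, transitivity and (a) show that the kernels have the form $k_{\rho,p}$. Corollary 1 is (b) for the initial pair $(r,0)$. Corollary 2 holds because we verified the hypothesis of Lemma 1 for every pair in (b). $\square$

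### A.5 Proof of Theorem 3

#### Necessity

Let $\phi$ be admissible. Since $k_\gamma\to\delta$ as $\gamma\to\infty$, we have $\delta\rightsquigarrow k_\gamma$ for every $\gamma$. By Theorem 2, $k_\gamma=G_{p_\gamma}/g_\gamma$ with $g_\gamma=G_{p_\gamma}(0)$. Both $p_\gamma$ and $g_\gamma$ are non-increasing in $\gamma$.

**Step 1: the spectral density.** Put
$$\psi_\gamma(\xi)=\gamma^{-d}g_\gamma\big(1-\hat p_\gamma(\gamma\xi)\big).$$
By continuity $\phi$ is positive semidefinite on $\mathbb R^d$, so Bochner's theorem gives it a spectral measure. By (3), the reduction of this measure modulo $(2\pi/\gamma)\mathbb Z^d$ has density $(2\pi)^{-d}/\psi_\gamma$. The measure therefore has a density $(2\pi)^{-d}w$, and
$$\frac1{\psi_\gamma(\xi)}=\sum_{j\in\mathbb Z^d}w(\xi+2\pi j/\gamma)\quad\text{a.e.}$$
For fixed $b>0$ and $\gamma=b2^{-n}$, the lattices in this sum decrease to $\{0\}$. Hence $\psi_{b2^{-n}}\uparrow1/w$ almost everywhere. By continuity the sequence is monotone everywhere.

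Let $\psi$ be its everywhere defined limit for $b=1$. Then $\sqrt\psi$ is even and subadditive, and some set $\{\psi\le N\}$ has positive measure. By Steinhaus's theorem the difference set contains a ball about $0$, on which $\psi\le4N$. Subadditivity now gives
$$\psi(\xi)\le C(1+|\xi|^2)\quad\text{for all }\xi. \tag{5}$$
Since $1/\psi=w$ is integrable, this forces $d=1$. Integrability also shows that $\psi$ is not essentially bounded.

**Step 2: comparing two scales.** Fix $a>1$. Put $\gamma=2^{-n}$ and $c_n=g_\gamma/(a\,g_{\gamma/a})\le1/a$. Then
$$\psi_\gamma(\xi)-c_n\psi_{\gamma/a}(a\xi)=\frac{g_\gamma}{\gamma}\sum_y(p_{\gamma/a}-p_\gamma)(y)\cos(\gamma y\xi).$$
The right side is the Fourier transform of an even positive measure. Setting $\xi=0$ bounds its mass by $\psi(0)$.

Pass to a subsequence on which $c_n\to c(a)$ and the measures converge vaguely to a measure $\mu_a$. The left sides are uniformly bounded and converge almost everywhere. Testing against Schwartz functions gives
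$$\psi(\xi)-c(a)\psi(a\xi)=\hat\mu_a(\xi)\quad\text{a.e.},\qquad\mu_a(\mathbb R)\le\psi(0). \tag{6}$$

**Step 3: extracting a power.** This step parallels Lévy's analysis of self-decomposable laws (Sato, 1999, Section 15). Since $\psi$ is essentially unbounded, $c(a)$ is positive, and it is the only constant that makes the left side of (6) essentially bounded. Let $D_a$ denote push-forward by $x\mapsto ax$. Applying (6) twice gives
$$c(ab)=c(a)c(b),\qquad\mu_{ab}=\mu_a+c(a)D_a\mu_b.$$
As $c(a)\le1/a$, the function $c$ is decreasing and multiplicative. So $c(a)=a^{-\alpha}$ with $\alpha\ge1$. The measures $\mu_a$ increase with $a$ to a finite even measure $\mu$. Letting $b\to\infty$ gives
$$\mu-a^{-\alpha}D_a\mu=\mu_a\ge0. \tag{7}$$

By (6) and (7), the even function $(\psi-\hat\mu)/|\xi|^\alpha$ is almost everywhere invariant under each dilation. It is therefore almost everywhere constant, and
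$$\psi=K|\xi|^\alpha+\hat\mu\quad\text{a.e.}$$
Here $K>0$, since $\psi$ is non-negative and essentially unbounded. The bound (5) gives $\alpha\le2$. Integrability of $1/\psi$ at infinity gives $\alpha>1$, and integrability at $0$ gives $\mu\ne0$.

**Step 4: identifying $\mu$.** Let $f\ge0$ be smooth and even, with compact support in $\mathbb R\setminus\{0\}$. Fourier inversion gives
$$\frac1{2\pi}\int\psi_\gamma\hat f=-\frac{g_\gamma}\gamma\sum_yp_\gamma(y)f(\gamma y)\le0.$$
By (5) and dominated convergence,
$$0\ge\frac1{2\pi}\int\psi\hat f=\int f\,d\mu-K\int f\,d\nu_\alpha.$$
For $\alpha=2$ this uses $f''(0)=0$. Hence
$$\mu=K\big(m\delta_0+F(|x|)\nu_\alpha\big),\qquad m\ge0,\quad 0\le F\le1.$$
For $\alpha=2$ we take $F=0$. For $\alpha<2$ we have $a^{-\alpha}D_a\nu_\alpha=\nu_\alpha$, so (7) says that $F(x)\ge F(x/a)$ almost everywhere, for each $a>1$. Every mollification of $F$ in the variable $\log x$ is then non-decreasing, so $F$ has a non-decreasing version. Dividing $\psi$ by $K$ gives (2).

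#### Sufficiency

We use the contraction property of Dirichlet forms (Beurling & Deny, 1959). Let $\psi$ be as in (2). For $\alpha<2$,
$$\psi(\xi)=\kappa+\int(1-\cos\xi x)\big(1-F(|x|)\big)\,\nu_\alpha(dx).$$
In all cases $\max(\kappa,|\xi|^\alpha-\kappa)\le\psi\le\kappa+|\xi|^\alpha$. So
$$\mathcal E(f,h)=\frac1{2\pi}\int\psi\,\hat f\,\overline{\hat h}$$
is an equivalent inner product on the real Sobolev space $H^{\alpha/2}(\mathbb R)$. The elements of this space are continuous, since $\alpha>1$. Put $u(t)=\frac1{2\pi}\int\cos(t\xi)/\psi(\xi)\,d\xi$. Fourier inversion gives $\mathcal E(u(\cdot-s),f)=f(s)$.

For $\alpha=2$ we have $\mathcal E(f,f)=\kappa\|f\|_2^2+\|df/dt\|_2^2$. For $\alpha<2$,
$$\mathcal E(f,f)=\kappa\|f\|_2^2+\frac12\iint\big(f(t+x)-f(t)\big)^2\big(1-F(|x|)\big)\,\nu_\alpha(dx)\,dt.$$
In either case $\mathcal E(|f|,|f|)\le\mathcal E(f,f)$.

Fix distinct reals $s_1,\dots,s_T$. The matrix $(u(s_i-s_j))$ is positive definite, because $1/\psi>0$. Let $J$ be its inverse, and put $h_i=\sum_jJ_{ij}u(\cdot-s_j)$. Then
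$$h_i(s_j)=\delta_{ij},\qquad\mathcal E(h_i,f)=\sum_jJ_{ij}f(s_j). \tag{8}$$
It follows that $\sum_iv_ih_i$ is the unique function of least energy with values $v$ at these points, and that its energy is $v^\top Jv$.

Taking absolute values does not increase energy, which has two consequences. First, $h_i=|h_i|\ge0$ by uniqueness. Second, $|v|^\top J|v|\le v^\top Jv$, and the choice $v=e_i-e_j$ shows that $J$ is Stieltjes.

For $a>1$ put $\tilde\psi(\xi)=a^{-\alpha}\psi(a\xi)$, and mark its associated objects with tildes. It has the form (2) with parameters $a^{-\alpha}m$ and $F(\cdot/a)$, and $\tilde u(t)=a^{\alpha-1}u(t/a)$. Because $F$ is non-decreasing, $\psi-\tilde\psi$ is the Fourier transform of a finite even positive measure $\eta$. By (8),
$$J_{ij}-\tilde J_{ij}=\mathcal E(h_i,\tilde h_j)-\tilde{\mathcal E}(h_i,\tilde h_j)=\iint h_i(t)\,\tilde h_j(t+x)\,\eta(dx)\,dt\ge0.$$
Take $s_i=\gamma x_i$ with $x_i\in\mathbb Z$, and $a=\gamma/\gamma'$. Lemma 1 gives $k_\gamma\rightsquigarrow k_{\gamma'}$. $\square$

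#### The Matérn example

For $1<\alpha<2$ write $s^{\alpha/2}=C\int_0^\infty(1-e^{-ts})t^{-1-\alpha/2}dt$, and let $q_t$ be the centred Gaussian density of variance $2t$. Then $\nu_\alpha$ has density $C\int_0^\infty q_t(x)t^{-1-\alpha/2}dt$. Moreover, $(1+\xi^2)^{\alpha/2}-|\xi|^\alpha$ is the Fourier transform of the integrable function
$$C\int_0^\infty(1-e^{-t})\,q_t(x)\,t^{-1-\alpha/2}dt.$$
Let $F$ be the ratio of this function to the density of $\nu_\alpha$. The substitution $t=x^2s$ expresses $F(x)$ as an average of $1-e^{-x^2s}$ with weights independent of $x$. So $F$ increases on $(0,\infty)$ and lies in $[0,1]$. Thus $(1+\xi^2)^{\alpha/2}$ has the form (2). Its profile is the Matérn kernel of smoothness $(\alpha-1)/2$.

#### Proof of Corollary 3

For $t>0$,
$$u(0)-u(t)=\frac{t^{\alpha-1}}{2\pi}\int\frac{1-\cos\zeta}{t^\alpha\psi(\zeta/t)}\,d\zeta.$$
The denominator tends to $|\zeta|^\alpha$ as $t\to0$, and is at least $|\zeta|^\alpha/2$. Dominated convergence gives the first asymptotic. So a Lipschitz profile has $\alpha=2$.

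By Theorem 1 for two tokens, $u$ is non-negative and non-increasing on $[0,\infty)$. Thus $\kappa u$ is a probability density with characteristic function $\kappa/\psi\ge1-|\xi|^\alpha/\kappa$. The truncation inequality for characteristic functions gives
$$\kappa t\,u(2t)\le\int_{|s|>t}\kappa u(s)\,ds\le\frac t2\int_{-2/t}^{2/t}\Big(1-\frac\kappa\psi\Big)d\xi=O(t^{-\alpha}).\qquad\square$$

### A.6 Proof of Theorem 4

In both parts it suffices to treat $\rho=0$.

#### Part (a)

Put $\varepsilon=2-k(e_1)-k(e_2)$. Let $\omega_j$ be the mass that the spectral measure of $k$ gives to the shell
$$2^{-j-1}\pi<\|\theta\|_\infty\le2^{-j}\pi.$$
On the shell $j=0$ we have $2-\cos\theta_1-\cos\theta_2\ge1$, so $\omega_0\le\varepsilon$. Subadditivity gives $1-\hat p(2\theta)\le4(1-\hat p(\theta))$. By (3) and a change of variables in the plane, $\omega_{j+1}\le\omega_j$. Therefore
$$1-k(x)\le\varepsilon\sum_{j\ge0}\min\Big(2,\ \tfrac12\pi^2\|x\|_1^2\,4^{-j}\Big).$$
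The terms with $j\le\lceil\log_2\|x\|_1\rceil$ sum to at most $4+2\log_2\|x\|_1$. The others sum to at most $\pi^2/6<2$. $\square$

#### Part (b): preliminaries

The walk $p$ inherits the symmetries of $k$ by uniqueness, and the case $p=0$ is trivial. Replacing $p$ by $p/|p|$ can only increase hitting probabilities, so assume $|p|=1$. Put
$$z=\hat p(\theta),\qquad y=\frac1d\sum_{i=1}^d\cos(v_i\cdot\theta),$$
where $v_1,\dots,v_d\in\mathbb Z^d$ are linearly independent. The law of $y$ does not depend on this choice, because $\theta\mapsto(v_i\cdot\theta)_i$ is a surjective homomorphism of the torus and so preserves Haar measure. In particular,
$$g_0:=\mathbb E\frac1{1-y}=\frac1{1-P_d},\qquad\mathbb Ey^2=\frac1{2d},\qquad\mathbb Ey^3=0.$$

Write $p=\sum_at_aU_a$, where $U_a$ is the uniform law on the $a$th non-zero orbit of the signed permutations. Let $N_a$ be the size of that orbit. Each orbit spans $\mathbb R^d$, since subtracting a sign-flipped copy of a vector gives a multiple of a coordinate vector. So each orbit contains a basis and its negatives, and $N_a\ge2d$.

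#### Lemmas

**Lemma 2.** *For every convex lower semicontinuous $\Phi:[-1,1]\to(-\infty,\infty]$, we have $\mathbb E\Phi(z)\le\mathbb E\Phi(y)$.*

*Proof.* Choose the $v_i$ in orbit $a$, and average $y$ over the images of this basis under the group. The result is $\hat U_a$. So $z$ is a convex combination of variables with the law of $y$, and Jensen's inequality applies. $\square$

In particular $g:=\mathbb E(1-z)^{-1}\le g_0$, so the normalised walk is transient. The same averaging over triples of coordinates gives $P_d\le P_3<3/8$.

Lemma 2 bounds the *return* probability by $P_d$. To bound *hitting* probabilities we need the same comparison for one function that is not convex.

**Lemma 3.** $\mathbb E(3z^2+4z^3)\le\dfrac3{2d}=\mathbb E(3y^2+4y^3)$.

*Proof.* Let $\tau_{abc}$ be the probability that independent samples from $U_a,U_b,U_c$ sum to zero. Then
$$\mathbb E(3z^2+4z^3)=\sum_{a,b,c}t_at_bt_c\Big[4\tau_{abc}+\frac{\delta_{ab}}{N_a}+\frac{\delta_{bc}}{N_b}+\frac{\delta_{ca}}{N_c}\Big].$$
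We show that each bracket is at most $3/(2d)$.

Label the samples $V_a,V_b,V_c$ so that $V_c$ has the smallest Euclidean length. If they sum to zero, then
$$2V_a\cdot V_b=|V_c|^2-|V_a|^2-|V_b|^2<0.$$
By symmetry, $V_a\cdot V_b<0$ has probability at most $1/2$. Given $V_a$ and $V_b$, the sample $V_c$ must take one specified value. So $\tau_{abc}\le1/(2N_c)\le1/(4d)$.

If $a,b,c$ are not all equal, at most one Kronecker delta is non-zero, and the bracket is at most $1/d+1/(2d)$. If $a=b=c$ and $\tau_{aaa}=0$, the bracket is $3/N_a\le3/(2d)$.

Finally, suppose $\tau_{aaa}>0$, and let the vectors of the orbit have $s$ non-zero coordinates. Three numbers of the same non-zero modulus cannot sum to zero. Applied to coordinate sums, this excludes $s=1$. Applied to first coordinates, it excludes $s=d$ with all moduli equal. So either $2\le s<d$ and $N_a\ge\binom ds2^s$, or $s=d$ and $N_a\ge d\,2^d$. In both cases $N_a\ge4d$, and the bracket is at most $5/N_a<3/(2d)$. $\square$

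#### Main proof

Define
$$\Theta(s)=\frac1{g_0(1-s)}+\log(1-s)\quad\text{for }-1\le s<1,\qquad\Theta(1)=\infty.$$
Since $P_d<3/8$,
$$\Theta''(s)=\frac{s+1-2P_d}{(1-s)^3}\ge\frac{s+\frac14}{(1-s)^3}\ge\Big(\frac45\Big)^3\Big(s+\frac14\Big).$$
The last step holds because $(1-s)^{-3}-(4/5)^3$ has the sign of $s+\frac14$. The second derivative of $3s^2+4s^3$ is $24(s+\frac14)$. So $\Theta$ is a convex function plus a positive multiple of $3s^2+4s^3$.

Lemmas 2 and 3 therefore give $\mathbb E\Theta(z)\le\mathbb E\Theta(y)$. All terms are integrable because $g$ and $g_0$ are finite. Rearranging,
$$\mathbb E\log\frac{1-y}{1-z}\ge\frac g{g_0}-1\ge\log\frac g{g_0}. \tag{9}$$

Now choose the $v_i$ in the orbit of $x$, and put $h=G_p(x)/G_p(0)$. By (3), symmetry, Jensen's inequality and (9),
$$g(1-h)=\mathbb E\,\frac{1-y}{1-z}\ge\exp\Big(\mathbb E\log\frac{1-y}{1-z}\Big)\ge\frac g{g_0}.$$
Hence $h\le1-1/g_0=P_d$. For simple random walk, $G_p(0)=1+G_p(e_1)$, which gives equality at $x=e_1$. $\square$
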